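# Faster by Skipping: One-Step CC-FedAvg Takes Θ(ε^{-15/8}) Rounds with Many Clients and a Lipschitz Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** In CC-FedAvg, a client that does not train in a round resends its previous update. Existing analyses treat this staleness as an error and at best recover the rate of FedAvg. We show that it can accelerate training. Consider smooth nonconvex losses whose average has a Lipschitz Hessian, with $N=\Omega(1/\varepsilon)$ clients and gradient variance at most a small multiple of $N\varepsilon^2$. Run CC-FedAvg with one local step, a constant learning rate and a common training probability. With probability $3/4$, an average of its global models is $\varepsilon$-stationary after $O(\varepsilon^{-15/8})$ rounds, and each client trains $O(\varepsilon^{-3/2})$ times in expectation. On the same class, FedAvg without skipping needs $\Omega(\varepsilon^{-2})$ rounds for every constant learning rate and number of local steps. The exponent $15/8$ cannot be improved by any learning rate and independent stationary schedule that are held fixed as $N\to\infty$. The proofs also show that $15/8$ is the exact exponent of the best-tuned constant-parameter heavy-ball method with averaged output.

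## I. Introduction

Federated learning (FL) trains a model on data that stay on many devices [2]. Local training is expensive, and many devices cannot afford it in every round. Zhang, Wu, Cheng and Liu [1] proposed a simple remedy, CC-FedAvg, in which a client that skips a round sends its last update again. Their question was how much this loses against FedAvg (full), in which every client always trains.

Their nonconvex analysis aims at the same order of convergence as FedAvg (full), with a learning rate that shrinks as clients skip more. Their experiments suggest something stronger. At equal computation, moderate skipping by all clients beats FedAvg, and the gain disappears when the clients skip in unison.

We prove that independent skipping can reduce even the number of *rounds* by a polynomial factor, and we find the limit of this effect. Call $x$ *$\varepsilon$-stationary* if $\|\nabla f(x)\|\le\varepsilon$. We use assumptions of the kind made in [1], together with a Lipschitz Hessian for the global loss. Our contributions are the following.

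- We analyze CC-FedAvg with one local step and a common training probability, reporting an average of the global models. If the gradient variance is at most a small multiple of $N\varepsilon^2$, it succeeds with probability $3/4$ in $O(\varepsilon^{-15/8}+N^{-1/8}\varepsilon^{-2})$ rounds. Each client trains $O(\varepsilon^{-3/2}+N^{-1/2}\varepsilon^{-2})$ times in expectation (Theorem 1 and Corollary 1).
- We prove a matching $\Omega(\varepsilon^{-15/8})$ bound for the one-step method with any learning rate and any independent stationary schedule, both fixed as $N\to\infty$. The bound also covers every time-invariant method that gives nonnegative weights to past gradients. In particular, the heavy-ball and Nesterov methods with constant parameters cannot reach the $\varepsilon^{-7/4}$ rate of their restarted versions (Theorem 2).
- We show that FedAvg (full) needs $\Omega(\varepsilon^{-2})$ rounds in the worst case, for every constant learning rate, number of local steps and way of averaging its global models (Theorem 3).

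## II. Related Work

**Reuse of stale updates.** With one local step, CC-FedAvg is a minibatch form of SAG [3] and is close to MIFA [4]. The nonconvex guarantees that we know for this family need at least order $\varepsilon^{-2}$ rounds and worsen with staleness [1], [4], [5]. The recent unified analysis [6] also uses a step size inversely proportional to the staleness. SCAFFOLD-M [7] needs order $(1+N^{2/3}/S)\varepsilon^{-2}$ rounds with $S$ clients per round and no noise. These results do not assume a Lipschitz Hessian. Theorem 3 shows that this assumption alone does not improve the exponent of FedAvg.

**Staleness and momentum.** Mitliagkas et al. [9] observed that geometric staleness turns the expected update into Polyak's heavy-ball update [10]. We start from that observation. We analyze the random iteration itself, on heterogeneous nonconvex losses and with learning rates far above $1/L$.

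**Nonconvex acceleration.** With a Lipschitz Hessian, the rate $\varepsilon^{-7/4}$ is attained, in some cases up to logarithms, through negative-curvature steps [11], restarts [12], [13], online learning [15] and randomized momentum [16]. Okamura, Marumo and Takeda [14] obtain it for the heavy-ball *differential equation* with an exponentially averaged output. We borrow this output rule from [14], and the two inequalities of Lemma 1 from [13]. Our rate is slower than $\varepsilon^{-7/4}$, and we show that the gap is unavoidable for the plain discrete iteration. We are not aware of an earlier upper or lower bound with exponent $15/8$ for it.

**Lower bounds.** Gradient descent can need about $\varepsilon^{-2}$ steps even with a Lipschitz Hessian [17], and client drift slows FedAvg [22]. The heavy-ball method can cycle on strongly convex losses [20]. One of our two hard instances is the chain of Carmon et al. [18], [19]. The other hides increases of the loss between query points, a device related to those in [21].

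## III. Skipping as Momentum

### A. Problem Setting

The $N$ clients jointly minimize
$$f(x)=\frac1N\sum_{i=1}^N f_i(x),\qquad x\in\mathbb R^d .$$
We write $f^*=\inf f$ and assume $f(x_0)-f^*\le\Gamma$. The server contacts every client in every round.

Our baseline is FedAvg (full). Each client takes $K$ gradient steps with learning rate $\eta$ from the global model $x_t$, and $x_{t+1}$ is the average of the resulting local models.

### B. Motivation

The following heuristic explains the exponent, with all problem constants set to one. If each client trains with probability $p$, then the mean update is a heavy-ball step with momentum $1-p$ and step size $\eta p$. Three relations govern it.

1. A step of length $v$ dissipates energy $v^2/\eta$. After $T\approx1/(\eta\varepsilon^2)$ rounds, the average stored gradient has size $\varepsilon$.
2. The stored gradients were computed at points about $\eta\varepsilon/p$ apart. Their average is within $\varepsilon$ of a true gradient if $\eta\varepsilon/p\lesssim\sqrt\varepsilon$.
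3. Discretization can create energy $v^3$ per step, and $v$ can reach $\sqrt{\eta p}$. Dissipation dominates if $\eta^3p\lesssim1$.

The best choice is $p\approx\varepsilon^{3/8}$ and $\eta\approx\varepsilon^{-1/8}$, which gives $T\approx\varepsilon^{-15/8}$.

### C. Method

We study Algorithm 1 of [1] with $K=1$ and its "ad-hoc" schedule. If client $i$ can afford a fraction $p_i$ of the rounds, any $p\le\min_ip_i$ respects all budgets in expectation. Put $\beta=1-p$.

> **Algorithm 1: One-step CC-FedAvg with averaged output**
>
> 1. Set $\Delta^i_{-1}=0$ for all $i$.
> 2. For $t=0,\dots,T-1$:
>    - Independently with probability $p$, client $i$ computes a stochastic gradient $G^i_t$ at $x_t$ and sets $\Delta^i_t=-\eta G^i_t$. Otherwise it sets $\Delta^i_t=\Delta^i_{t-1}$.
>    - The server sets $x_{t+1}=x_t+\frac1N\sum_i\Delta^i_t$.
> 3. Let $w_t=1-\beta^{t+1}$ and $\bar x_t=w_t^{-1}\sum_{s=0}^tp\beta^{t-s}x_s$.
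> 4. Output $\hat x=\bar x_J$, where $J\in\{0,\dots,T-1\}$ is drawn independently with probabilities proportional to $w_t$.

The averages $\bar x_t$ are only reported. They do not affect training.

## IV. Theoretical Analysis

### A. Convergence Analysis

**Assumption 1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2 (Gradient noise).** Given the past, the $G^i_t$ are independent of one another and of the training decisions in round $t$. Each has mean $\nabla f_i(x_t)$ and variance at most $\sigma_L^2$.

**Assumption 3 (Heterogeneity).** For all $x$, $\frac1N\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma_G^2$.

**Assumption 4 (Lipschitz Hessian).** The Hessian $\nabla^2f$ is $M$-Lipschitz in operator norm.

The upper bound uses Assumption 3 only at $x_0$. Assumption 4 concerns only the global loss.

**Theorem 1.** *Let Assumptions 1–4 hold. Suppose that $T\ge2/p$ and*
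$$\eta L\le\min\Big\{\frac1{2p},\ \frac{p\sqrt N}6\Big\}.\tag{1}$$
*Take any $D\ge2\Gamma+\sigma_G^2/(L\sqrt N)$, and put*
$$\bar D=D+\frac{6\eta T\sigma_L^2}{N},\qquad R^2=\frac{8\bar D}{\eta T}.$$
*Then there is an event $\mathcal A$ such that Algorithm 1 satisfies*
$$\Pr(\mathcal A^c)\le4M^2\eta^3p\bar D,\qquad 
\mathbb E\big[\mathbf 1_{\mathcal A}\|\nabla f(\hat x)\|\big]\le3R+\frac{2M\eta^2}{p^2}R^2 .$$

*Proof.* Write $\Delta^i_t=-\eta y^i_t$, $u_t=\frac1N\sum_iy^i_t$ and $g_t=\nabla f(x_t)$. Set $x_{-1}=x_0$, so that $x_t=x_{t-1}-\eta u_{t-1}$ for all $t\ge0$. For the analysis we also run round $T$. Let $\mathbb E_t$ denote expectation given the rounds before $t$, and define
$$\delta_t^2=\frac1N\sum_i\|\nabla f_i(x_t)-y^i_{t-1}\|^2,\qquad q_t=\frac{\delta_t^2+\sigma_L^2}N .$$
The increments $y^i_t-y^i_{t-1}$ are conditionally independent. Each equals $G^i_t-y^i_{t-1}$ with probability $p$ and is zero otherwise. Hence
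$$u_t=\beta u_{t-1}+pg_t+e_t,\qquad\mathbb E_te_t=0,\qquad\mathbb E_t\|e_t\|^2\le pq_t .\tag{2}$$

*Step 1: energy.* Define
$$\mathcal E_t=\Big(1-\frac p2\Big)\big(f(x_t)-f^*\big)-\frac\eta2\langle g_t,u_t\rangle+\frac\eta{2p}\|u_t\|^2 .$$
We have $\frac\eta2|\langle g_t,u_t\rangle|\le\frac\eta{4p}\|u_t\|^2+\frac{\eta p}4\|g_t\|^2$ and $\|g_t\|^2\le2L(f(x_t)-f^*)$. So (1) gives
$$\mathcal E_t\ge\frac\eta{4p}\|u_t\|^2 .\tag{3}$$

Fix $t\ge0$, and abbreviate $u=u_{t-1}$ and $\hat u=\beta u+pg_t$. Lemma 1(a) in the Appendix, smoothness, and (2) give, respectively,
$$
\begin{aligned}
f(x_t)-f(x_{t-1})&\le-\frac\eta2\langle g_{t-1}+g_t,u\rangle+\frac{M\eta^3}{12}\|u\|^3,\\
-\frac p2\big(f(x_t)-f(x_{t-1})\big)&\le\frac{\eta p}2\langle g_t,u\rangle+\frac{pL\eta^2}4\|u\|^2,\\
\frac\eta{2p}\big(\mathbb E_t\|u_t\|^2-\|u\|^2\big)&\le\frac\eta2\langle g_t-u,\hat u+u\rangle+\frac\eta2q_t .
\end{aligned}
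$$
The middle term of $\mathcal E$ changes in expectation by $\frac\eta2\langle g_{t-1},u\rangle-\frac\eta2\langle g_t,\hat u\rangle$. When we add these four contributions, the inner products sum to
$$\frac{\eta p}2\langle g_t,u\rangle-\frac\eta2\langle u,\hat u+u\rangle=-\eta\Big(1-\frac p2\Big)\|u\|^2 .$$
Therefore
$$\mathbb E_t\mathcal E_t-\mathcal E_{t-1}\le-\eta\Big(1-\frac p2-\frac{\eta pL}4-\frac{M\eta^2\|u\|}{12}\Big)\|u\|^2+\frac\eta2q_t .\tag{4}$$
If $M\eta^2\|u\|\le1$, the bracket is at least $\frac12-\frac18-\frac1{12}\ge\frac14$.

*Step 2: staleness.* Let $S_t=\frac1N\sum_i\|\nabla f_i(x_t)-y^i_t\|^2$. Then $\mathbb E_tS_t\le\beta\delta_t^2+p\sigma_L^2$. Assumption 1 gives $\delta_t\le\sqrt{S_{t-1}}+L\eta\|u\|$, and so
$$\Big(1-\frac p2\Big)\delta_t^2\le S_{t-1}+\frac2pL^2\eta^2\|u\|^2 .$$
Combining the two bounds yields
$$\frac{2\eta}{Np}\big(\mathbb E_tS_t-S_{t-1}\big)\le-\eta q_t+\frac{3\eta\sigma_L^2}N+\frac{4L^2\eta^3}{Np^2}\|u\|^2 .$$
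By (1), the last term is at most $\frac\eta9\|u\|^2$. Put $V_t=\mathcal E_t+\frac{2\eta}{Np}S_t$ and add (4). Whenever $M\eta^2\|u_{t-1}\|\le1$,
$$\mathbb E_tV_t\le V_{t-1}-\frac\eta8\big(\|u_{t-1}\|^2+q_t\big)+\frac{3\eta\sigma_L^2}N .\tag{5}$$
Initially $S_{-1}\le2L\Gamma+\sigma_G^2$. Hence (1) gives $V_{-1}\le\Gamma+S_{-1}/(3L\sqrt N)\le D$.

*Step 3: the speed stays small.* Let $\theta$ be the first $t\ge0$ with $M\eta^2\|u_t\|>1$, and let $\mathcal A=\{\theta\ge T\}$. The event $\{t\le\theta\}$ is determined before round $t$, and (5) holds on it. Summing over $t=0,\dots,T$ and using $T+1\le 2T$ gives
$$\mathbb EV_{\theta\wedge T}+\frac\eta8\,\mathbb E\sum_{t=0}^{\theta\wedge T}\big(\|u_{t-1}\|^2+q_t\big)\le\bar D .\tag{6}$$
By (3), $V_t$ is always nonnegative, and on $\mathcal A^c$ we have $V_{\theta\wedge T}\ge1/(4M^2\eta^3p)$. Markov's inequality proves the bound on $\Pr(\mathcal A^c)$.

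*Step 4: the output.* Unrolling (2) gives $u_t=\sum_{s\le t}p\beta^{t-s}g_s+r_t$, where $r_t=\sum_{s\le t}\beta^{t-s}e_s$. By Lemma 1(b),
$$w_t\|\nabla f(\bar x_t)\|\le\|u_t\|+\|r_t\|+\frac M2Q_t,\qquad Q_t=\sum_{k=0}^tp\beta^k\|x_{t-k}-x_t\|^2 .\tag{7}$$

On $\mathcal A$ and for $t<T$, the vector $r_t$ equals $\sum_{s\le t}\beta^{t-s}\mathbf 1_{s\le\theta}e_s$. The terms of this sum are orthogonal in $L^2$. Since $1-\beta^2\ge p$, (2) gives
$$\mathbb E\Big[\mathbf 1_{\mathcal A}\sum_{t<T}\|r_t\|^2\Big]\le\mathbb E\sum_{s<T}\mathbf 1_{s\le\theta}q_s .$$
Together with (6), this yields
$$\mathbb E\Big[\mathbf 1_{\mathcal A}\sum_{t<T}\big(\|u_t\|^2+\|r_t\|^2\big)\Big]\le TR^2 .\tag{8}$$

Next, $\|x_{t-k}-x_t\|^2\le k\eta^2\sum_{j=t-k}^{t-1}\|u_j\|^2$. For fixed $k$, each $j$ occurs for at most $k$ values of $t$. Since $\sum_kp\beta^kk^2\le2/p^2$,
$$\sum_{t<T}Q_t\le\frac{2\eta^2}{p^2}\sum_{t<T}\|u_t\|^2 .\tag{9}$$

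Sum (7) over $t<T$, and apply (8), (9) and the Cauchy–Schwarz inequality:
$$\mathbb E\Big[\mathbf 1_{\mathcal A}\sum_{t<T}w_t\|\nabla f(\bar x_t)\|\Big]\le T\Big(\sqrt2R+\frac{M\eta^2}{p^2}R^2\Big).$$
Dividing by $\sum_{t<T}w_t\ge T-1/p\ge T/2$ finishes the proof. ∎

To state the resulting rates, define
$$m=\frac{\Gamma\sqrt M}{\varepsilon^{3/2}},\qquad\text{so that}\qquad m^{5/4}=\Gamma^{5/4}M^{5/8}\varepsilon^{-15/8}.$$

**Corollary 1.** *Let Assumptions 1–4 hold, with $m\ge1$ and $\sigma_L^2\le2^{-19}N\varepsilon^2$. Take $D$ as in Theorem 1. For any $p\in(0,1]$, set*
$$\frac1\eta=\max\Big\{2Lp,\ \frac{6L}{p\sqrt N},\ \frac{\sqrt{M\varepsilon}}p,\ 4(M^2Dp)^{1/3}\Big\},\qquad T=\Big\lceil\frac{2^{15}D}{\eta\varepsilon^2}\Big\rceil .\tag{10}$$
*Then $\hat x$ is $\varepsilon$-stationary with probability at least $3/4$. In particular, the following hold for fixed $L,M,\Gamma,\sigma_G$ and sufficiently small $\varepsilon$.*

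*(a) For every $N$, a suitable $p$ gives*
$$T=O\big(\varepsilon^{-15/8}+N^{-1/8}\varepsilon^{-2}\big),\qquad pT=O\big(\varepsilon^{-3/2}+N^{-1/2}\varepsilon^{-2}\big).$$

*(b) If $N\ge36L^2/(M\varepsilon)$, then $D=3\Gamma$ and $p=m^{-1/4}$ give $T\le Cm^{5/4}$ and $pT\le Cm$, where $C$ is universal. These values of $\eta$, $p$ and $T$ do not depend on $N$.*

*Proof.* Condition (1) holds by (10). Also $D/(\eta\varepsilon^2)\ge m/p\ge1/p$, so $2/p\le T\le2^{16}D/(\eta\varepsilon^2)$. It follows that $\bar D\le2D$ and $R\le\varepsilon/45$. Moreover, $M\eta^2/p^2\le1/\varepsilon$ and $M^2\eta^3pD\le1/64$. Theorem 1 now gives $\Pr(\mathcal A^c)\le1/8$ and $\mathbb E[\mathbf 1_{\mathcal A}\|\nabla f(\hat x)\|]\le\varepsilon/8$. Markov's inequality proves the first claim.

For (a), take the smallest allowed $D$ and put $\nu=\sqrt\varepsilon+1/\sqrt N$. Then (10) gives
$$T=O\big(\varepsilon^{-2}(p^{1/3}+\nu/p)\big).\tag{11}$$
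Choose $p=\min\{1,\nu^{3/4}\}$.

For (b), the value $D=3\Gamma$ is allowed when $\varepsilon$ is small, and the second entry of the maximum in (10) is at most the third. After multiplication by $\Gamma/\varepsilon^2$, the third and fourth entries become $m/p$ and $4\cdot3^{1/3}m^{4/3}p^{1/3}$. Both are universal multiples of $m^{5/4}$. The first entry contributes $O(\varepsilon^{-13/8})$, which is of lower order. ∎

**Corollary 2.** *Let $f$ be $L$-smooth with an $M$-Lipschitz Hessian and $f(x_0)-f^*\le\Gamma$. For sufficiently small $\varepsilon$, take $\eta$, $p$ and $T\le Cm^{5/4}$ from Corollary 1(b). Then for the heavy-ball method*
$$x_{t+1}=x_t+\beta(x_t-x_{t-1})-\eta p\nabla f(x_t),\qquad x_{-1}=x_0,$$
*some $\bar x_t$ with $t<T$ is $\varepsilon$-stationary.*

*Proof.* This method is (2) with $e_t=0$. The proofs above apply with $q_t=0$, $\sigma_L=0$ and $V_t=\mathcal E_t$, since (5) then follows directly from (4). Only $J$ is random, and success has positive probability. ∎

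### B. Discussion

**Influence of the skipping period.** Let $W=1/p$. The bound (11) reads $T=O(\varepsilon^{-2}(W^{-1/3}+\nu W))$. It improves with $W$ until $W\approx\nu^{-3/4}$, and it remains $O(\varepsilon^{-2})$ up to $W\approx\min\{\sqrt N,\varepsilon^{-1/2}\}$. This agrees qualitatively with the experiments in [1], where moderate skipping is harmless and extreme skipping is not. Those experiments use several local steps, which Theorem 1 does not cover.

**Influence of the population.** For $N\le1/\varepsilon$, the clients together train $O(\sqrt N\varepsilon^{-2})$ times in expectation. This is the gradient count of SPIDER [8], reached here by plain reuse under the additional Assumption 4.

**Influence of the noise.** If one sample has variance $\sigma^2$, a minibatch of size $O(1+\sigma^2/(N\varepsilon^2))$ meets the noise condition. In Corollary 1(b), the expected total number of samples is then $O(N\varepsilon^{-3/2}+\sigma^2\varepsilon^{-7/2})$.

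## V. Limits With and Without Skipping

In this section $x_0=0$. Call $f$ *admissible* if it is $L$-smooth, has an $M$-Lipschitz Hessian, and satisfies $f(0)-f^*\le\Gamma$.

In the proofs we replace each loss $f_i(x)$ by $f_i((\Gamma/M)^{1/3}x)/\Gamma$. This rescales $L$, $\sigma_G$, $\varepsilon$ and the learning rates, and preserves $m$. We may therefore assume $M=\Gamma=1$ and $m=\varepsilon^{-3/2}$. We also fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,\frac13]$ and $\chi=1$ on $[\frac23,\infty)$.

### A. Stationary Schedules

In an *independent stationary schedule*, each client follows its own independent copy of a stationary $\{0,1\}$-valued process $(Z_t)_{t\ge0}$ and trains when $Z_t=1$. The process does not depend on the losses. Examples are the ad-hoc schedule, round-robin with independent uniform phases, and stationary Markov schedules.

As $N$ grows, such schedules lead to recursions of the form
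$$x_{t+1}=x_t-\sum_{k=0}^th_k\nabla f(x_{t-k}),\qquad h_k\ge0 .\tag{12}$$
The heavy-ball method with step size $\alpha$ has $h_k=\alpha\beta^k$. The query points of Nesterov's method with constant parameters have $h_0=\alpha(1+\beta)$ and $h_k=\alpha\beta^{k+1}$ for $k\ge1$.

**Theorem 2.** *There is a universal $c>0$ with the following property. Fix $L,M,\Gamma>0$, let $\varepsilon$ be sufficiently small in terms of these, and put $T=\lfloor cm^{5/4}\rfloor$.*

*(a) For every sequence $h_k\ge0$, there is an admissible $f$ such that, under (12), the span of $\nabla f(x_0),\dots,\nabla f(x_{T-1})$ contains no $\varepsilon$-stationary point.*

*(b) For every $\eta>0$ and every independent stationary schedule, there is an admissible $f$ with the following property. Run one-step CC-FedAvg with that schedule, $\Delta^i_{-1}=0$, $f_i=f$ and exact gradients. The probability that the convex hull of $x_0,\dots,x_T$ contains an $\varepsilon$-stationary point tends to zero as $N\to\infty$.*

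*Proof.* (a) Let $H(t)=\sum_{k\le t}h_k$, which is nondecreasing. Summing (12) gives
$$x_t=-\sum_{s<t}H(t-1-s)\nabla f(x_s).\tag{13}$$
Let $C_0$ and $C_1$ be the constants of Lemmas 2 and 3 in the Appendix, and set
$$\lambda=\varepsilon^{-1/8},\qquad\tau=\lfloor c_0\varepsilon^{-3/8}\rfloor,\qquad c_0=\min\Big\{\frac1{2C_0^2},\frac1{46}\Big\}.$$
We distinguish whether the method gains speed quickly or slowly.

*Case 1: $H(\tau)\ge\lambda$.* For small $\varepsilon$ we have $\lambda\ge C_0/L$ and $\lambda^3\ge C_0^2(\tau+3)$. Lemma 2 gives an admissible $f$ whose observed gradients all lie on one axis. Everywhere on that axis, $\|\nabla f\|\ge C_0\varepsilon^{1/4}>\varepsilon$. So the claim holds for every horizon.

*Case 2: $H(\tau)<\lambda$.* Take $F_n$ from Lemma 3, and set
$$\ell=\sqrt{C_1\varepsilon},\qquad n=\Big\lfloor\frac1{12\varepsilon\ell}\Big\rfloor,\qquad f(x)=\varepsilon\ell\,F_n(x/\ell).$$
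The initial gap is at most $1$, the Hessian is $1$-Lipschitz, and the gradient is $\sqrt{C_1\varepsilon}$-Lipschitz. Thus $f$ is admissible for small $\varepsilon$.

We claim that coordinates $j,\dots,n$ of $\nabla f(x_s)$ vanish for all $s<(j-1)\tau$. This is vacuous for $j=1$. Suppose it holds for $j$, and let $t\le j\tau$. In each of coordinates $j,\dots,n$, at most $\tau$ terms of (13) are nonzero, and their coefficients are at most $H(\tau)<\lambda$. By Lemma 3(c), these coordinates of $x_t$ have absolute value at most
$$23\,\varepsilon\tau\lambda\le\frac{\sqrt\varepsilon}2\le\frac\ell2 .$$
Lemma 3(d) now proves the claim for $j+1$.

Hence the first $(n-1)\tau$ gradients have last coordinate zero. By Lemma 3(e), their span contains no $\varepsilon$-stationary point. For small $\varepsilon$, $(n-1)\tau\ge c\,\varepsilon^{-15/8}$ with $c$ universal.

(b) Let $\hat\pi_{t,k}$ be the fraction of clients whose latest training up to round $t$ took place in round $t-k$. CC-FedAvg satisfies (12) with $\eta\hat\pi_{t,k}$ in place of $h_k$. By stationarity and the law of large numbers, $\hat\pi_{t,k}$ converges in probability to
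$$\pi_k=\Pr(Z_0=1,\ Z_1=\dots=Z_k=0).$$

Choose $f$ from (a) for $h_k=\eta\pi_k$. The points $x_0,\dots,x_T$ depend continuously on finitely many $\hat\pi_{t,k}$, so they converge in probability to the iterates of (12). The convex hull of the limiting iterates is compact and lies in the open set $\{\|\nabla f\|>\varepsilon\}$. With probability tending to one, the convex hull of the actual iterates lies in that set too. ∎

Theorem 2 matches Corollaries 1(b) and 2 up to a universal constant, including the dependence on $\Gamma$ and $M$. Part (b) fixes the learning rate and the schedule before $N$ grows, as Corollary 1(b) does. It does not cover tunings that vary with $N$.

### B. FedAvg Without Skipping

**Theorem 3.** *Fix $L,M,\Gamma,\sigma_G>0$. There are $c',\varepsilon_0>0$, depending only on these, with the following property. Let $\varepsilon\le\varepsilon_0$, $K\ge1$ and $\eta>0$, and let $N$ be even. There are losses satisfying Assumptions 1–4, with exact gradients and initial gap at most $\Gamma$, on which no convex combination of the FedAvg (full) iterates $\{x_t:t\le c'\varepsilon^{-2}\}$ is $\varepsilon$-stationary.*

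*Proof.* Choose $0<\kappa\le\min\{1,\sigma_G\}$ with $\kappa\sup|\chi'|\le L$ and $\kappa\sup|\chi''|\le1$. Put
$$\eta_0=\max\{4/\kappa,\ C_0/L,\ (3C_0^2)^{1/3}\},$$
and let $\varepsilon<\min\{\kappa/12,\ C_0/\eta_0^2\}$.

*Case 1: $\eta K\le\eta_0$.* Give every client the loss on $\mathbb R$ with $f'(z)=-2\varepsilon(1-\chi(z-b))$, where $b=1/(4\varepsilon)$. Its gap is at most $2\varepsilon(b+1)\le1$, and it is admissible. Each round moves the model to the right by at most $2\varepsilon\eta_0$. For $t\le1/(8\eta_0\varepsilon^2)$, the iterates stay in $[0,b]$, where $|f'|=2\varepsilon$.

*Case 2: $K=1$ and $\eta>\eta_0$.* With identical clients, FedAvg is (12) with $H\equiv\eta$. Apply Lemma 2 with $\lambda=\eta_0$ and $\tau=0$.

*Case 3: $K\ge2$ and $\eta K>\eta_0$.* Give half of the clients a loss $f_A$ with $f_A'(z)=-\kappa(1-\chi(z))$. Let $z_0=0,z_1,\dots$ be their local iterates, and put
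$$a_k=1-\chi(z_k),\qquad s=\frac\kappa K\sum_{k<K}a_k .$$
Give the other half the loss $f_B(z)=sz$. The two local updates cancel, so $x_t=0$ for all $t$.

The sequence $a_k$ is nonincreasing. Let $j=\lceil K/2\rceil$. If $a_j>1/2$, then $z_j\ge\eta\kappa K/4>1$, which forces $a_j=0$, a contradiction. So at least $\lfloor K/2\rfloor\ge K/3$ of $a_0,\dots,a_{K-1}$ are at most $1/2$. Hence $s\le5\kappa/6$ and $|f'(0)|\ge\kappa/12>\varepsilon$.

Finally, $f$ decreases on $(-\infty,0]$ and is nondecreasing on $[1,\infty)$, so its gap is at most $\kappa\le1$. Also $|f_i'-f'|\le\kappa\le\sigma_G$. The smoothness assumptions hold by the choice of $\kappa$. ∎

## VI. Conclusion

With a Lipschitz Hessian, enough clients and sufficiently small gradient variance, one-step CC-FedAvg with averaged output needs polynomially fewer rounds and fewer local computations than FedAvg (full) in the worst case. Its round exponent is $15/8$, against $2$ for FedAvg (full). In the large-population limit, the ad-hoc schedule of [1] is optimal up to a constant among independent stationary schedules.

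Our upper bound does not cover unequal training probabilities or several local steps. It also remains open whether a schedule that reacts to the training trajectory can reach the exponent $7/4$.

## Appendix: Supporting Lemmas

**Lemma 1** (cf. [13]). *Let $\nabla^2f$ be $M$-Lipschitz.*

*(a) For all $x$ and $v$,*
$$f(x+v)-f(x)\le\tfrac12\langle\nabla f(x)+\nabla f(x+v),v\rangle+\tfrac M{12}\|v\|^3 .$$

*(b) Let $a_s\ge0$, $w=\sum_sa_s>0$ and $\bar x=w^{-1}\sum_sa_sx_s$. For every $z$,*
$$\Big\|\sum_sa_s\nabla f(x_s)-w\nabla f(\bar x)\Big\|\le\frac M2\sum_sa_s\|x_s-z\|^2 .$$

*Proof.* (a) The function $\varphi(s)=\langle\nabla f(x+sv),v\rangle$ has an $M\|v\|^3$-Lipschitz derivative. The claim is the error bound of the trapezoidal rule for $\int_0^1\varphi$.

(b) Expand each $\nabla f(x_s)$ around $\bar x$. The linear terms cancel, and each remainder has norm at most $\frac M2\|x_s-\bar x\|^2$. Finally, $\bar x$ minimizes $z\mapsto\sum_sa_s\|x_s-z\|^2$. ∎

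**Lemma 2.** *There is a universal $C_0\ge1$ with the following property. Let $M=\Gamma=1$, $h_k\ge0$ and $H(t)=\sum_{k\le t}h_k$. Suppose that a number $\lambda$ and an integer $\tau\ge0$ satisfy*
$$H(\tau)\ge\lambda,\qquad\lambda\ge C_0/L,\qquad\lambda^3\ge C_0^2(\tau+3).$$
*Then there is an admissible $f$ on $\mathbb R^2$ for which all iterates of (12) and their gradients lie on the first axis, and $\|\nabla f\|\ge C_0/\lambda^2$ everywhere on that axis.*

*Proof.* Put $\gamma=C_0/\lambda^2$ and $\ell=\gamma\lambda$. By (13), if every observed gradient equals $(-\gamma,0)$, then the iterates are $(z_t,0)$ with $z_t=\gamma\sum_{s<t}H(s)$. We build a loss that has this gradient at every iterate and regains its height between them.

Let $t_0\le\tau$ be the first index with $H(t_0)\ge\lambda$. Then $z_{t_0}\le\tau\ell$, and $z_{t+1}-z_t\ge\ell$ for all $t\ge t_0$. Subdivide these gaps to obtain a grid $z_{t_0}=b_0<b_1<\cdots$ that contains every $z_t$ with $t\ge t_0$ and has cell lengths $\ell_j=b_{j+1}-b_j\in[\ell,2\ell]$.

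Fix a smooth $\omega:\mathbb R\to[0,1]$ that has compact support in $(0,1)$ and equals $1$ on $[\frac13,\frac23]$. For $z\le b_0$, set $A(z)=-\gamma z$ and $B(z)=0$. For $z=b_j+s\ell_j$ with $s\in[0,1]$, set
$$A(z)=-\gamma b_0+\gamma\ell_j\big(\chi(s)-s\big),\qquad B(z)=\omega(s).$$
Near each grid point $b_j$ we have $A(z)=-\gamma b_0-\gamma(z-b_j)$ and $B(z)=0$. So both functions are smooth. Define
$$f(z,y)=A(z)+\gamma\ell\,B(z)\sin(y/\ell).$$

On the first axis, $\nabla f(z,0)=(A'(z),\gamma B(z))$. This equals $(-\gamma,0)$ at every $z_t$, so by induction the iterates are $(z_t,0)$. For every $z$, either $A'(z)=-\gamma$ or $B(z)=1$. Thus $\|\nabla f\|\ge\gamma$ on the whole axis.

It remains to check admissibility. For $k=2,3$ we have $\|\nabla^kf\|\le C'\gamma\ell^{1-k}$, where $C'$ depends only on $\chi$ and $\omega$. Take $C_0=\max\{1,C'\}$. Then
$$\|\nabla^2f\|\le\frac{C_0}\lambda\le L,\qquad\|\nabla^3f\|\le\frac{C_0}{\gamma\lambda^2}=1,$$
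and
$$f(0)-f^*\le\gamma b_0+3\gamma\ell\le\frac{C_0^2(\tau+3)}{\lambda^3}\le1 .\qquad∎$$

**Lemma 3** (Carmon et al. [18]; see also [19, Lemma 2]). *There is a universal $C_1\ge1$ such that, for every $n\ge1$, some smooth $F_n:\mathbb R^n\to\mathbb R$ has the following properties.*

*(a) $F_n(0)-\inf F_n\le12n$.*

*(b) $\nabla F_n$ and $\nabla^2F_n$ are $C_1$-Lipschitz.*

*(c) $|\partial_iF_n(x)|\le23$ for all $i$ and $x$.*

*(d) If $|x^{(i)}|\le1/2$ for all coordinates $i\ge j$, then $\partial_iF_n(x)=0$ for all $i>j$.*

*(e) If $x^{(n)}=0$, then $\|\nabla F_n(x)\|>1$.*
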